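# No Tie-Breaking Rule Makes All Counterfactuals of Smooth Hybrid Systems Estimable

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trajectory touches the trigger of an intervention, several firing times can be admissible, and a counterfactual semantics must choose among them. Zane et al. (2025) let the system flow for as long as possible and prove that the resulting solution maps are Borel. We determine how far this guarantee can be improved for ordinary differential equations under non-Zeno interventions with continuous jumps and continuous, well-behaved triggers.

We construct a $C^\infty$ system with one quota intervention and one unknown parameter, which noisy factual data estimate at the root-$n$ rate. Under every tie-breaking rule, even a randomized one, and for all but countably many outcome thresholds in an interval, the strict or the weak version of the probability of necessity and sufficiency has no estimator from these data that is consistent at every parameter value.

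This obstruction is sharp in two ways. Any countable set of queries with bounded, piecewise continuous outcomes is made estimable by some rule. Moreover, one explicit rule puts all such queries in Baire class two, one level above estimability. Flow preference is far from this optimum: with $N$ firings, its worst-case class is exactly $N+1$. For analytic flows and triggers, however, it makes all such queries estimable.

## 1 Introduction

Mechanistic models are often used to evaluate policies that have not been tried. An analyst fits a differential equation to observations, adds the proposed policy, and computes its effect. Many policies are triggered by the state: a fishery closes when its quota is reached, or a dose is given when a concentration falls too low.

Zane et al. (2025) give such policies a counterfactual semantics within the hybrid systems framework of Goebel et al. (2012). On the boundary of a trigger, that framework can permit both flowing and jumping. Zane et al. break the tie in favor of flow, and mention jump preference and randomization as alternatives. Their main theorem shows that the intervened solution is unique and Borel in the initial state and parameters. For estimation, they point to system identification.

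A Borel function of an identified parameter, however, need not have a consistent estimator. Under ordinary observation noise, it has one exactly when it is of *Baire class one*, that is, a pointwise limit of continuous functions. It is therefore natural to ask whether "Borel" can be improved to "class one", either by a finer analysis or by a better way of breaking ties. We show that neither is possible in general, and we identify the best class that can be achieved.

In the non-Zeno setting of section 3, our contributions are:

1. A single smooth system in which every tie-breaking rule produces non-estimable probabilities of causation, at all but countably many thresholds in an interval. For rules that do not anticipate later interventions, an expected treatment effect fails too (theorem 1).
2. Matching upper bounds. Any countable set of queries can be made estimable, and class two is achievable for all queries at once. Class one is achievable for analytic systems, or if triggers may be overshot by a positive tolerance (theorem 2).
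3. The exact worst-case class under flow preference, which is $N+1$ for $N$ firings. Thus no finite Baire class can replace "Borel" in the theorem of Zane et al. (theorem 3).

## 2 Related Work

**In Causality and Statistics.** Identified causal effects can be discontinuous in the data distribution, which obstructs stable or uniformly consistent estimation (Robins et al., 2003; Maclaren & Nicholson, 2019; Bellot, 2026). We rule out the weaker property of pointwise consistency, in a model with one unknown scalar. The link between consistency and low Borel complexity is classical (Le Cam & Schwartz, 1960; Cover, 1973; Dembo & Peres, 1994), and lemmas 1 and 3 are versions of it. Ibeling & Icard (2021) apply topological methods to the causal hierarchy, and Boeken et al. (2026) apply them to conditional independence testing.

**In Control Theory.** The *set* of solutions of a well-posed hybrid system depends semicontinuously on the initial state (Goebel et al., 2012; Altın & Sanfelice, 2021). A counterfactual semantics needs a selection from that set. Collins (2011) shows that discontinuous dependence obstructs the computation of hybrid evolutions. Asarin & Maler (1998) and Bournez (1999) climb the arithmetical and hyperarithmetical hierarchies using Zeno executions. Theorem 3 instead gains one Borel level with each firing.

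**In Selection Theory.** Compact relations have class-one selectors but need not have piecewise continuous ones (see Kihara, 2016). The closest precedent for theorem 1 is the separation of the intermediate value theorem from discrete choice by Brattka & Gherardi (2011), which also uses choice from intervals and Baire category. Our bound covers randomized selectors, applies to all but countably many threshold events, and is realized by a smooth flow.

Our upper bounds borrow two ideas. Preferring a rational root comes from the computable intermediate value theorem (Pour-El & Richards, 1989). Lemma 7 is a topological form of the low basis argument of Jockusch & Soare (1972), made uniform by Brattka et al. (2012). We apply it to all intervened worlds simultaneously, which keeps the resulting rule from anticipating later interventions.

## 3 Hybrid Systems and Their Semantics

Let $\mathcal S$ be a Euclidean space, $\Theta$ a closed subset of a Euclidean space, and $X=\mathcal S\times\Theta$. The unintervened system is $\dot\xi=f(\xi,\theta)$, where $f$ is continuous and solutions are unique and exist for all $t\ge0$. Its flow $\Phi_t:X\to X$ keeps $\theta$ fixed and is jointly continuous in $(t,x)$.

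**Definition 1 (Intervention).** An intervention $I$ consists of a continuous trigger $h_I:X\to\mathbb R$ and a continuous jump map $g_I:X\to X$ that keeps $\theta$ fixed. We require:

- (I1) For each $\theta$, the interior of $\{h_I(\cdot,\theta)\ge0\}$ is $\{h_I(\cdot,\theta)>0\}$.
- (I2) For each $x$ there is $\epsilon>0$ such that $t\mapsto h_I(\Phi_tx)$ is either positive throughout $(0,\epsilon]$ or nonpositive throughout $(0,\epsilon]$.

Its *crossing time* is $\tau_I(x)=\inf\{t\ge0:h_I(\Phi_tx)>0\}\in[0,\infty]$.

With jump set $\{h_I\ge0\}$, such an intervention meets Assumption 2 of Zane et al. In particular, (I2) is their well-behavedness condition.

**Definition 2 (Solution).** Let $L$ be a finite list of interventions. A solution from $x_0$ proceeds as follows. At $x_{j-1}$ it takes a delay $s_j\in[0,\infty]$ with $s_j\le\min_{I\in L}\tau_I(x_{j-1})$. If $s_j=\infty$, it flows forever. Otherwise it flows for time $s_j$, and some $I\in L$ with $h_I(\Phi_{s_j}x_{j-1})\ge0$ must *fire*, giving $x_j=g_I(\Phi_{s_j}x_{j-1})$. The list is *non-Zeno* if $\sum_js_j=\infty$ for every solution from every $x_0$.

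These are the usual maximal hybrid solutions, with flow set $\bigcap_I\{h_I\le0\}$ and jump set $\bigcup_I\{h_I\ge0\}$.

**Definition 3 (Semantics).** A *semantics*, or tie-breaking rule, assigns to each non-Zeno list $L$ and each $x$ a probability distribution on the solutions from $x$. We code a solution by its delays and firings, and require the distribution to be Borel in $x$. We write $\varphi_L(t;x)$ for the selected state at time $t$, after all jumps at that time.

A semantics is *causal* if it has the following property. Whenever no solution for $L$ from $x$ meets $\{h_I\ge0\}$ during $[0,t]$, appending $I$ to $L$ leaves the law of the solution on $[0,t]$ unchanged.

**Example 1 (Flow Preference).** The semantics of Zane et al. takes the longest delay, $\min_I\tau_I$. It then fires the most recently applied intervention whose jump set contains the state. This rule is deterministic and causal.

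## 4 Causal Estimands and Their Estimability

Call a map *piecewise continuous* if countably many closed sets cover its domain and its restriction to each is continuous. Indicators of Boolean combinations of threshold events are examples.

**Definition 4 (Query).** A query is a function
$$Q(\theta)=\mathbb E\,\psi\big(\varphi_{L_1}(t_1;\xi,\theta),\dots,\varphi_{L_k}(t_k;\xi,\theta)\big),$$
where the lists are non-Zeno, $\psi$ is bounded and piecewise continuous, and all worlds share an initial state $\xi$ with a fixed distribution.

Queries include expected treatment effects on bounded outcomes and the probability of necessity and sufficiency (PNS). For a randomized semantics, our results hold under any coupling of the worlds.

**Assumption 1 (Data).** For each sample size $n$, the law of the data is continuous in $\theta$ in total variation. There are estimators $\hat\theta_n$ and numbers $\delta_n\to0$ such that $\Pr_\theta(|\hat\theta_n-\theta|>\delta_n)\to0$ for every $\theta$.

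Independent $\mathcal N(\theta,1)$ observations are the basic example. A query is *estimable* if some estimator sequence converges in probability to $Q(\theta)$ at every $\theta$. We quantify failure by
$$\mathcal R(Q)=\inf_{(\hat Q_n)}\ \sup_\theta\ \limsup_{n\to\infty}\ \mathbb E_\theta|\hat Q_n-Q(\theta)|.$$
Here $\theta$ is fixed before $n$ grows, so every estimable query has $\mathcal R(Q)=0$. For a probability, ignoring the data and reporting $1/2$ gives $\mathcal R(Q)\le1/2$.

Continuous real functions have Baire class zero, and pointwise limits of class-$N$ functions have class $N+1$. Appendix A collects the facts we use about these classes.

**Lemma 1.** *Under assumption 1, a query is estimable if and only if it has class one.*

Finitely many continuous jumps at fixed times give a continuous solution map, so their queries are all estimable. The failures below are caused by dynamic triggering.

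## 5 The Limits of Tie-Breaking

### 5.1 Every Semantics Has Non-Estimable Queries

For a state coordinate $r$, let $r_0$ and $r_1$ be its values at time $3$ in the unintervened and intervened worlds. The strict and weak versions of the PNS at threshold $\lambda$ are
$$Q_\lambda^{>}=\Pr(r_1>\lambda,\ r_0\le\lambda),\qquad Q_\lambda^{\ge}=\Pr(r_1\ge\lambda,\ r_0<\lambda).$$

**Theorem 1 (No Semantics Makes All Queries Estimable).** *There is a $C^\infty$ system on $\mathbb R^5$ with $\Theta=[0,1]$ and initial state $\xi=0$, in which Gaussian readings of one factual coordinate estimate $\theta$ at rate $n^{-1/2}$. It has a non-Zeno intervention $I_1$, with a half-space jump set and an affine jump map, that fires exactly once from $\xi$. For any data meeting assumption 1, the following hold.*

*(a) Under every semantics, for all but countably many $\lambda\in[1,2]$,*
$$\mathcal R(Q_\lambda^{>})+\mathcal R(Q_\lambda^{\ge})\ge\tfrac12 .$$

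*(b) Under flow preference, $\mathcal R(Q_\lambda^{>})=1/2$ for every $\lambda\in[1,2]$ that is not a dyadic rational.*

*(c) For every causal semantics there is an intervention $I_2$, with a $C^\infty$ trigger and an affine jump map, such that $(I_1,I_2)$ is non-Zeno and the expected effect of adding $I_2$ on a $\{0,1\}$-valued state coordinate has $\mathcal R\ge1/4$.*

In part (b), no estimator has smaller worst-case asymptotic error than one that ignores the data. All three bounds also hold for initial states with a smooth density (remark 1). We construct the system in section 6 and prove the theorem in appendix C.

### 5.2 Matching Upper Bounds

Say that $I$ *slides at* $x$ if $0<\tau_I(x)<\infty$ and $h_I(\Phi_tx)=0$ on some interval $(\tau_I(x)-\epsilon,\tau_I(x))$.

**Theorem 2 (What Tie-Breaking Can Achieve).** *Fix a system as in section 3.*

*(a) One deterministic causal semantics gives class two for every query and every solution map $x\mapsto\varphi_L(t;x)$ of a non-Zeno list.*

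*(b) For each countable set of queries, some deterministic causal semantics gives all of them class one.*

*(c) Under flow preference, solution maps and queries have class one if their lists are non-Zeno and none of their interventions slides at any point. Sliding is impossible when $f$ and the triggers are real-analytic in the state.*

*(d) Fix $\delta>0$, and modify definitions 2 and 3 to permit flow throughout $\bigcap_I\{h_I\le\delta\}$. Then one deterministic causal semantics gives class one for all solution maps and queries whose lists are non-Zeno in this modified sense.*

The rule in (a) fixes an enumeration of the nonnegative rationals. Each intervention proposes the first rational delay at which it is allowed to fire, or its crossing time if there is none. The earliest proposal fires. The proof is in appendix D.

Together, theorems 1 and 2 show that two is the best Baire class that a semantics can guarantee for all queries in general. They also show that the countable exception in theorem 1(a) is exact. In that example, a set $\Lambda\subseteq[1,2]$ admits a semantics making both $Q_\lambda^>$ and $Q_\lambda^\ge$ estimable for all $\lambda\in\Lambda$ if and only if $\Lambda$ is countable.

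### 5.3 Flow Preference Loses One Class per Firing

**Theorem 3 (Exact Class of Flow Preference).** *Use the flow-preferring semantics, and let $N\ge1$.*

*(a) For a non-Zeno list $L$, the map $\varphi_L(t;\cdot)$ has class $N+1$ on the set of inputs with at most $N$ firings in $[0,t]$.*

*(b) One $C^\infty$ system on $\mathbb R^4$, with $\Theta=\mathbb R\times[1,\infty)$, attains this bound for every $N$. It has a single non-Zeno intervention, with a half-space jump set and an affine jump map. For $\xi=0$ and $\theta_2=N$, there are at most $N$ firings in $[0,1]$, and $\theta_1\mapsto\varphi(1;0,\theta)$ does not have class $N$.*

The proof is in appendix E. The theorem also limits simulation. At a fixed step size, forward Euler with a trigger check at each step (Zane et al., 2025, appendix J) is piecewise continuous in its input. Pointwise limits of such maps have class two. Hence, already with two firings, no scheme with piecewise continuous outputs converges to the flow-preferring solution at every input.

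## 6 Case Study: A Catch Quota

The example behind theorem 1 is a stylized total allowable catch policy. Cumulative catch rises to the quota, may pause there, and then rises again. Every time during the pause is an admissible closing time. The next lemma lets us prescribe the pause.

**Lemma 2 (Smooth Plateaus).** *Let $a,b:\mathbb R^k\to[1,2]$ satisfy $a\le b$, with $a$ lower semicontinuous and $b$ upper semicontinuous. There is a $C^\infty$ function $v(p,c)\ge0$, vanishing for $c\notin(0,3)$, such that*
$$\int_0^cv(p,s)\,ds\quad\begin{cases}<1&\text{if }c<a(p),\\=1&\text{if }a(p)\le c\le b(p),\\\in(1,\tfrac32]&\text{if }c>b(p).\end{cases}$$
*If $a$ is constant, $v$ can be taken bounded.*

The parameter will encode a bisection that is allowed to stall. For a code $d\in\{0,1,2\}^{\mathbb N}$, start from $J_0(d)=[1,2]$. Let $J_i(d)$ be all of $J_{i-1}(d)$, its closed left half, or its closed right half, according as $d_i$ is $0$, $1$ or $2$. Put $J(d)=\bigcap_iJ_i(d)$. We identify $d$ with $\theta=\sum_{i\ge1}d_i4^{-i}$, which embeds the codes homeomorphically as a compact subset of $[0,1]$.

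The endpoints $a_i\le b_i$ of $J_i$ are continuous in the code. Extend them to $\mathbb R$, affinely across the gaps of the code set and constantly beyond its extremes. The extensions still satisfy $a_i\le a_{i+1}\le b_{i+1}\le b_i$. Thus $a=\sup_ia_i$ and $b=\inf_ib_i$ meet the conditions of lemma 2, and $[a(d),b(d)]=J(d)$.

**Example 2 (Quota Model).** The state consists of a clock $c$, the catch $z$, the recorded season length $r$, a flag $y$, and an observed coordinate $o$. With $v$ from lemma 2, set
$$\dot c=1,\qquad\dot z=v(\theta,c),\qquad\dot r=\dot y=0,\qquad\dot o=\theta .$$
The intervention $I_1$ has trigger $z-1$. Its jump sets $(z,r,y)$ to $(0,c,0)$ and leaves $c$ and $o$ unchanged.

Readings of $o$ at time $1$ with standard Gaussian noise are $\mathcal N(\theta,1)$, so the parameter is easy to learn. The closing time $T$ can be any point of $[a(\theta),b(\theta)]$.

To see why estimation fails, note that only countably many codes stall forever. A semantics can place atoms of $T$ at only countably many points for these codes. Take any other point $\lambda$, and consider the codes that bisect toward it. Those that stall forever have $\Pr(T=\lambda)=0$. Those that keep bisecting force $T=\lambda$. No finite prefix distinguishes the two kinds, and a Baire category argument turns this into a lower bound for every estimator.

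## 7 Limitations and Future Work

Our lower bounds concern consistency at *every* parameter value. For a fixed prior, any bounded Borel query is an almost-everywhere limit of continuous functions, so the proof of lemma 1 gives an estimator that is consistent almost everywhere. The examples also use exact ties and non-analytic vector fields. Theorem 2(c) and (d) show why such features are needed, and we do not claim that they are typical.

Assumption 1 covers noisy observations of the unintervened system. It need not hold for data collected under the triggered policy itself. Our positive results come with no rates, and the rule in theorem 2(b) depends on the chosen queries. Rates for analytic systems, and extensions to stochastic differential equations, are left open.

## 8 Conclusion

Borel measurability makes hybrid counterfactuals well defined, but it does not make them estimable from an identified model. For smooth non-Zeno systems with exact triggers, a better tie-breaking rule can lower the worst-case Baire class from unbounded to two, and no rule can lower it further. Estimability can be recovered by restricting the queries to a countable set, excluding sliding, or allowing the trigger a tolerance.

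## A Supplementary Definitions and Standard Facts

All spaces are separable and metrizable. The $\Sigma^0_1$ sets are the open sets, the $\Pi^0_k$ sets are the complements of $\Sigma^0_k$ sets, and the $\Sigma^0_{k+1}$ sets are the countable unions of $\Pi^0_k$ sets. A map has *class $k$* if preimages of open sets are $\Sigma^0_{k+1}$.

- **(F1)** For $k\ge1$, a real function has class $k$ if and only if it is a pointwise limit of functions of class $k-1$ (Kechris, 1995, 24.3 and 24.10).
- **(F2)** Pairs of class-$k$ maps have class $k$. Composing maps of classes $j$ and $k$ gives class $j+k$. Semicontinuous functions have class one.
- **(F3)** For each $k\ge1$, some $\Pi^0_k$ subset of $\mathbb R$ is not $\Sigma^0_k$ (Kechris, 1995, 22.4).
- **(F4)** If $F(\xi,\theta)$ is bounded and has class $k$, then $\int F(\xi,\theta)\,d\mu(\xi)$ has class $k$ for every probability measure $\mu$. This follows by induction from (F1), truncation and dominated convergence.
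- **(F5)** Every open subset of a Euclidean space is $\{u>0\}$ for some $C^\infty$ function $u$ with values in $[0,1/4]$. One sums bump functions with sufficiently small coefficients.

Let $\Gamma$ be either the $F_\sigma$ sets or the $G_\delta$ sets. A map is *$\Gamma$-piecewise continuous* if countably many $\Gamma$ sets cover its domain and its restriction to each is continuous. For $F_\sigma$ this is piecewise continuity, and it implies the $G_\delta$ version.

Both families contain the open and closed sets and are closed under finite intersections. Also, a relatively $\Gamma$ subset of a $\Gamma$ set is in $\Gamma$. This gives our last fact.

- **(F6)** $\Gamma$-piecewise continuity is preserved by pairing, composition, and definition by cases using finitely many comparisons. It implies class one for $F_\sigma$ and class two for $G_\delta$.

Finally, $\{\tau_I<t\}$ is open for every $t$, so $\tau_I$ is upper semicontinuous and $\{\tau_I=\infty\}$ is closed. If $\tau_I(x)$ is finite, then $h_I(\Phi_{\tau_I(x)}x)\ge0$ by continuity.

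## B Proof of Lemma 1 and a Risk Bound

*Proof of lemma 1.* Suppose $\hat Q_n$ is consistent. Clip it to a bounded interval containing the range of $Q$. The functions $\theta\mapsto\mathbb E_\theta\hat Q_n$ are continuous by assumption 1 and converge to $Q$. Hence $Q$ has class one.

Conversely, let continuous functions $Q_j$ converge pointwise to $Q$. Choose a Lipschitz function $\tilde Q_j$ on the ambient Euclidean space that is within $1/j$ of $Q_j$ on the compact set $\Theta\cap\{|\theta|\le j\}$. Let $\ell_j$ be its Lipschitz constant, and choose $j(n)\to\infty$ so slowly that $\ell_{j(n)}\delta_n\to0$. For each $\theta$, with probability tending to one,
$$|\tilde Q_{j(n)}(\hat\theta_n)-Q(\theta)|\le\ell_{j(n)}\delta_n+|\tilde Q_{j(n)}(\theta)-Q(\theta)|.$$
The right side tends to zero. ∎

**Lemma 3 (Risk Bound).** *Suppose assumption 1 holds. Let $Q:\Theta\to[0,1]$, and let $K\subseteq\Theta$ be nonempty and compact. Suppose that $K\cap\{Q<\epsilon\}$ and $K\cap\{Q>1-\epsilon\}$ are dense in $K$ for every $\epsilon>0$. Then $\mathcal R(Q)\ge1/4$. If $Q$ takes only the values $0$ and $1$ on $K$, then $\mathcal R(Q)=1/2$.*

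*Proof.* Let $\eta>\mathcal R(Q)$. Choose $[0,1]$-valued estimators whose worst-case asymptotic error is $\eta'<\eta$. Their means $m_n(\theta)$ are continuous, and $\limsup_n|m_n(\theta)-Q(\theta)|\le\eta'$ for every $\theta$.

The set of $\theta\in K$ with $m_n(\theta)<\eta$ for infinitely many $n$ is $G_\delta$. It contains $K\cap\{Q<\eta-\eta'\}$, so it is dense in $K$. Likewise, $m_n(\theta)>1-\eta$ holds infinitely often on a dense $G_\delta$ subset of $K$. By the Baire category theorem, some $\theta$ lies in both sets. At this point,
$$Q(\theta)<2\eta\qquad\text{and}\qquad1-Q(\theta)<2\eta .$$
Adding the inequalities gives $\eta>1/4$. If $Q(\theta)\in\{0,1\}$, one of them gives $\eta>1/2$. Now let $\eta$ decrease to $\mathcal R(Q)$. The constant estimator $1/2$ supplies the upper bound. ∎

## C Proof of Theorem 1

*Proof of lemma 2.* The sets $\{(p,c):0<c<a(p)\}$ and $\{(p,c):b(p)<c<3\}$ are open by semicontinuity. By (F5), they are the positivity sets of smooth functions $\alpha$ and $\beta$ with values in $[0,1/4]$. Put
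$$v(p,c)=\frac{\alpha(p,c)}{\int_0^2\alpha(p,s)\,ds}+\beta(p,c).$$
The denominator is smooth and positive. The integral of the first term increases strictly on $[0,a(p)]$ and equals one afterward. The integral of the second is zero through $b(p)$, positive afterward, and at most $1/2$. If $a$ is constant, choose $\alpha$ independent of $p$. Then $v$ is bounded. ∎

**Properties of the model.** In example 2, $v$ is bounded on $[0,1]\times\mathbb R$, so the flow exists for all time. The trigger $z-1$ meets (I1). It meets (I2) because $z$ is nondecreasing along the flow. From any initial state, consecutive firings are at least $1/\sup v$ apart, so $(I_1)$ is non-Zeno.

From $\xi=0$, lemma 2 shows that every solution first fires at a time $T\in[a(\theta),b(\theta)]$. The catch accumulated afterward is at most $1/2$, so there is no second firing. Hence $r_1=T$ and $r_0=0$. For $\lambda\in[1,2]$, this gives
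$$Q_\lambda^>(\theta)=\Pr\nolimits_\theta(T>\lambda),\qquad Q_\lambda^\ge(\theta)=\Pr\nolimits_\theta(T\ge\lambda).$$

**Part (a).** Fix a semantics. Call a code *stalled* if it has finitely many nonzero digits. There are countably many stalled codes, and for each the law of $T$ has countably many atoms. Let $\Lambda_0$ be the countable set of all these atoms.

Fix $\lambda\in[1,2]\setminus\Lambda_0$, and choose $e\in\{1,2\}^{\mathbb N}$ with $J(e)=\{\lambda\}$. Let $K$ consist of the codes whose nonzero digits, read in order, form a finite initial segment of $e$ or all of $e$. Failure of this condition is witnessed by a finite prefix, so $K$ is compact. Every $d\in K$ has $\lambda\in J(d)$.

Any finite prefix of a code in $K$ can be continued within $K$ by zeros, or by the unused digits of $e$. So the stalled and the non-stalled codes are both dense in $K$. At a stalled code, $\Pr_d(T=\lambda)=0$ by the choice of $\lambda$. At a non-stalled code in $K$, we have $J(d)=\{\lambda\}$, so $\Pr_d(T=\lambda)=1$.

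Lemma 3 now gives $\mathcal R(Q_\lambda^\ge-Q_\lambda^>)=1/2$. Subtracting estimators shows that this is at most $\mathcal R(Q_\lambda^\ge)+\mathcal R(Q_\lambda^>)$.

**Part (b).** Under flow preference, $T=b(\theta)$. Form $K$ as above for a non-dyadic $\lambda$. At a stalled code in $K$, the endpoint $b(d)\ge\lambda$ is dyadic, so $Q^>_\lambda(d)=1$. At every other code in $K$, we have $b(d)=\lambda$, so $Q_\lambda^>(d)=0$. Apply lemma 3.

**Part (c).** Fix a causal semantics, and take $\lambda$ and $K$ as in part (a). Let $O_1,O_2,\dots$ list a base of nonempty open subsets of $K$, with each set appearing at infinitely many even indices and infinitely many odd indices.

Set $\rho_1=1$. Given $\rho_j$, choose a stalled code $d^j\in O_j$ for which $J(d^j)$ has length less than $\rho_j$. This is possible by appending enough digits of $e$ before stalling. Since the law of $T$ at $d^j$ has no atom at $\lambda$, we can choose $\rho_{j+1}\in(0,\rho_j)$ with
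$$\Pr\nolimits_{d^j}(|T-\lambda|\le\rho_{j+1})\le1/j .$$
The open sets $U_j=\{r:\rho_{j+1}<|r-\lambda|<\rho_j\}$ are disjoint, and $\Pr_{d^j}(T\in U_j)\ge1-1/j$. Subtracting two functions from (F5) gives a smooth $u$ with $|u|\le1/4$ that is positive on the even $U_j$ and negative on the odd $U_j$.

Let $I_2$ have trigger
$$h=u(r)-(c-4)^2-y,$$
and let its jump set $y=1$, leaving the other coordinates unchanged. Condition (I1) holds because $\partial h/\partial y=-1$. Condition (I2) holds because $h$ is polynomial in time along the flow.

After $I_2$ fires, its trigger stays negative until $I_1$ fires again. Firings of $I_1$ remain at least $1/\sup v$ apart. Thus $(I_1,I_2)$ is non-Zeno.

No solution for $(I_1)$ from $\xi=0$ meets $\{h\ge0\}$ during $[0,3]$. By causality, adding $I_2$ does not change the law of $T$. If $u(T)<0$, then $I_2$ can never fire. If $u(T)>0$, it must fire by time $4$, since otherwise the solution would flow through $\{h>0\}$. In both cases $I_1$ does not fire again.

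Without $I_2$, the coordinate $y$ is zero at time $5$. The expected effect $Q$ of $I_2$ on $y$ at time $5$ therefore satisfies $Q(d^j)\ge1-1/j$ for even $j$ and $Q(d^j)\le1/j$ for odd $j$. Lemma 3 gives $\mathcal R(Q)\ge1/4$. ∎

**Remark 1 (Random Initial States).** The three bounds also hold when $\xi$ has any distribution on the open box
$$-1<c<0,\qquad1<z<2,\qquad|r|,|y|,|o|<1 .$$
From this box, $I_1$ must fire at time zero, which sets $z=y=0$ while $c<0$. Let $T$ be the clock reading at its next firing. Then $T\in[a(\theta),b(\theta)]$, $r_1=T$ and $r_0<1$. The trigger of $I_2$ is negative through time $3$, and the clock exceeds $4$ at time $5$. The arguments above apply to the law of $T$ averaged over $\xi$.

## D Proof of Theorem 2

### D.1 Intermediate Results

Define the delays allowed by a single intervention as
$$A_I(x)=\{s\in[0,\infty]:\ s\le\tau_I(x),\text{ and either }s=\infty\text{ or }h_I(\Phi_sx)\ge0\}.$$
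This set contains $\tau_I(x)$. Its graph is closed, because $\tau_I$ is upper semicontinuous and $\{(x,s):s<\infty,\ h_I(\Phi_sx)<0\}$ is open.

A *plan* from $x$ assigns a delay $s_w\in[0,\infty]$ to each nonempty finite word $w$ of interventions. Put $x_\emptyset=x$. When $x_w$ is defined and $s_{wI}<\infty$, put $x_{wI}=g_I(\Phi_{s_{wI}}x_w)$. We require $s_{wI}\in A_I(x_w)$ whenever $x_w$ is defined.

To *run* a plan for a list $L$, start at the empty word. At $w$, choose the $I\in L$ with least $s_{wI}$, resolving equal delays by list order. Flow for that delay, fire $I$, and move to $wI$. If no delay is finite, flow forever.

**Lemma 4 (Plans Give Causal Semantics).** *Choose a plan from each $x$, with every $s_w$ Borel in $x$. Running these plans gives a deterministic causal semantics.*

*Proof.* The chosen delay is at most every crossing time in the list, and the chosen intervention is allowed to fire. So the run is a solution, and it is Borel in $x$.

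The runs for $L$ and for $L$ with $I$ appended agree until the latter first fires $I$. At that time, the run for $L$ is at the same pre-jump state, which lies in $\{h_I\ge0\}$. This proves causality. ∎

After an infinite delay, we use the convention that all later delays are infinite and the states $x_j$ stay constant.

**Lemma 5 (Assembling Steps).** *Consider solutions indexed by a space $Z$, each with $\sum_js_j=\infty$. If every $s_j$ and $x_j$ is $\Gamma$-piecewise continuous on $Z$, so is the state at any fixed time $t$.*

*Proof.* Put $T_j=s_1+\dots+s_j$, with $T_0=0$. For each $j$, cover $Z$ by countably many $\Gamma$ sets on which $(x_j,T_j,T_{j+1})$ is continuous. Within each, the condition $T_j\le t<T_{j+1}$ defines a $\Gamma$ set. On that set the state is the continuous function $\Phi_{t-T_j}x_j$. As $j$ varies, these sets cover $Z$. ∎

**Lemma 6 (Crossing Without Sliding).** *For each intervention $I$, there is a countable cover of $X$ by sets $M$, each the intersection of an open and a closed set, such that $\tau_I|_M$ is continuous at every point where $I$ does not slide.*

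*Proof.* Drop the subscript $I$. One member of the cover is $\{\tau=\infty\}$. For rational $q>0$, let $M_q$ consist of the $x$ such that $h(\Phi_qx)>0$ and there are no times $0\le s<t\le q$ with
$$h(\Phi_sx)>0>h(\Phi_tx).$$
The first condition is open and the second is closed.

Suppose $\tau(x)<\infty$. The trigger is nonpositive before $\tau(x)$ and nonnegative at $\tau(x)$. By (I2) at $\Phi_{\tau(x)}x$, it is positive on some interval $(\tau(x),\tau(x)+\epsilon]$, since the other alternative contradicts the definition of $\tau$. Thus $x\in M_q$ for each rational $q$ in this interval, and the sets cover $X$.

Now let $x\in M_q$ be a point where $I$ does not slide. Since $\tau$ is upper semicontinuous and nonnegative, we need only prove lower semicontinuity when $\tau(x)>0$. In that case there are times $t<\tau(x)$, arbitrarily close to $\tau(x)$, with $h(\Phi_tx)<0$. Fix one. For $x'\in M_q$ near $x$, we also have $h(\Phi_tx')<0$. The definition of $M_q$ then gives $h(\Phi_sx')\le0$ for all $s<t$, so $\tau(x')\ge t$. ∎

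**Lemma 7 (Low Basis Selection).** *Let $Y$ be compact, and let $Z\subseteq X\times Y$ be closed with nonempty sections $Z(x)$. Given countably many class-one maps $F_k$ on $Z$, there is a selection $\sigma(x)\in Z(x)$ such that every map $x\mapsto F_k(x,\sigma(x))$ has class one.*

*Proof.* Fix a countable base in the target of each $F_k$. Write the preimage of each basic open set as a countable union of closed sets, and enumerate all these closed sets as $E_1,E_2,\dots$.

Set $Z_0(x)=Z(x)$. If $Z_{i-1}(x)\cap E_i(x)$ is nonempty, *accept* $i$ and let $Z_i(x)$ be this intersection. Otherwise let $Z_i(x)=Z_{i-1}(x)$. By compactness we can choose $\sigma(x)\in\bigcap_iZ_i(x)$. Then $(x,\sigma(x))\in E_i$ exactly when $i$ is accepted.

By induction, acceptance of $i$ is determined by the membership of $x$ in the finitely many sets
$$\operatorname{proj}_X\Big(Z\cap\bigcap_{j\in J}E_j\Big),\qquad J\subseteq\{1,\dots,i\}.$$
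These are closed because $Y$ is compact. So $\{x:(x,\sigma(x))\in E_i\}$ is a finite Boolean combination of closed sets, and hence is $F_\sigma$. The preimage of any open set under $x\mapsto F_k(x,\sigma(x))$ is a countable union of such sets. ∎

### D.2 Proof of the Four Bounds

**Part (a).** Enumerate the nonnegative rationals as $q_1,q_2,\dots$. Let $\sigma_I(x)$ be the first one in $A_I(x)$, or $\tau_I(x)$ if there is none. Each set $R_i=\{x:q_i\in A_I(x)\}$ is closed, and $\sigma_I$ is constant on the $G_\delta$ set $R_i\setminus\bigcup_{j<i}R_j$.

The remaining set $R=X\setminus\bigcup_iR_i$ is also $G_\delta$. The intervention cannot slide at a point of $R$, since $A_I(x)$ would then contain an interval. By lemma 6, $\sigma_I=\tau_I$ is continuous on each of countably many $G_\delta$ sets covering $R$. Thus $\sigma_I$ is $G_\delta$-piecewise continuous on $X$.

Use the plans $s_{wI}=\sigma_I(x_w)$, with infinite delays when $x_w$ is undefined. Lemma 4 gives a causal semantics. One step of a run compares finitely many of the $\sigma_I$ and applies continuous maps. By (F6), all the $s_j$ and $x_j$ are $G_\delta$-piecewise continuous. By lemma 5 and (F6), so are the solution maps and query integrands. They therefore have class two, and (F4) gives the same for queries.

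**Part (b).** The given queries involve countably many interventions. Let $W$ be the countable set of nonempty finite words over them, and put $Y=[0,\infty]^W$. Let $Z\subseteq X\times Y$ consist of the pairs $(x,s)$ that obey the plan constraints for words in $W$.

Each section of $Z$ is nonempty, since one can always choose the crossing time. Each $x_w$ is defined on an open subset of $X\times Y$ and is continuous there. Because $A_I$ has a closed graph, violating any one constraint is an open condition. Hence $Z$ is closed.

For a list appearing in a query, the first $j$ firings of a run are determined by finitely many comparisons among the coordinates $s_w$ and $\infty$. So its delays and states are piecewise continuous on $Z$. The list is non-Zeno, and lemma 5 and (F6) show that each query integrand has class one on $Z$.

Apply lemma 7 to these integrands together with the coordinate maps $s_w$. The selected delays are Borel in $x$, and every selected integrand has class one on $X$. For words $wI\notin W$, set $s_{wI}=\tau_I(x_w)$, or $\infty$ if $x_w$ is undefined. Lemma 4 gives a causal semantics, and (F4) gives class one for the queries.

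**Part (c).** Without sliding, lemma 6 makes each $\tau_I$ piecewise continuous. A flow-preferring step takes their minimum and chooses a jump by finitely many sign tests. The claim follows from (F6), lemma 5 and (F4).

If $f$ and $h_I$ are analytic in the state, then $t\mapsto h_I(\Phi_tx)$ is analytic. If it vanishes on an interval, it vanishes identically, and $\tau_I(x)=\infty$. So sliding cannot occur.

**Part (d).** Let $\sigma_I(x)$ be the first $q_i$ such that
$$h_I(\Phi_{q_i}x)>0\qquad\text{and}\qquad h_I(\Phi_sx)\le\delta\ \text{ for all }s\in[0,q_i),$$
or $\infty$ if there is none. If $h_I(x)>0$, the rational $0$ qualifies. If $h_I(x)\le0$ and $\tau_I(x)<\infty$, the trigger vanishes at $\tau_I(x)$, so a rational slightly above $\tau_I(x)$ qualifies. Thus $\{\sigma_I=\infty\}$ is the closed set $\{\tau_I=\infty\}$.

Each displayed pair of conditions defines the intersection of an open and a closed set. Hence $\sigma_I$ is constant on each of countably many $F_\sigma$ sets covering $X$. Firing the earliest proposal gives a solution in the modified sense, and the argument of lemma 4 gives causality. Conclude using (F6), lemma 5 and (F4). ∎

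## E Proof of Theorem 3

**Part (a).** Put $\bar\tau=\min(t+1,\min_{I\in L}\tau_I)$ and $P(x)=\Phi_{\bar\tau(x)}x$. Both have class one by (F2). For words over $L$, define
$$x_\emptyset=x,\quad T_\emptyset=0,\qquad x_{wI}=g_I(P(x_w)),\quad T_{wI}=T_w+\bar\tau(x_w).$$
As functions of $x$, both $x_w$ and $T_w$ have class $|w|$.

Let $B_w$ be the set of inputs whose solution begins with the firings $w$, all occurring by time $t$. Then $B_\emptyset=X$, and $B_{wI}$ is the subset of $B_w$ on which
$$T_{wI}\le t,\qquad h_I(P(x_w))\ge0,\qquad h_{I'}(P(x_w))<0\ \text{ for all }I'\text{ applied after }I .$$
By induction, $B_w$ is a finite Boolean combination of $\Sigma^0_{|w|+1}$ sets.

An input with at most $N$ firings lies in $B_w\setminus\bigcup_IB_{wI}$ for some $|w|<N$, or in $B_w$ for some $|w|=N$. These finitely many sets are $\Sigma^0_{N+2}$. For such an input, the state at time $t$ is $\Phi_{\max(t-T_w,0)}x_w$, and this map has class $N$. Preimages of open sets are therefore relatively $\Sigma^0_{N+2}$, as required.

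**Part (b).** We store countably many set memberships in the digits of one firing time, as in the usual coding of an iterated Turing jump. Each firing then evaluates one more quantifier.

*The sets.* Fix $N$. By (F3), choose $H_N\subseteq\mathbb R$ in $\Pi^0_{N+1}\setminus\Sigma^0_{N+1}$. Unfolding the definition of the Borel classes gives $\Pi^0_j$ sets $P_{j,i}$, for $1\le j\le N$ and $i\ge1$, and index sets $S_{j,i}\subseteq\mathbb N$, all depending on $N$, such that
$$\mathbb R\setminus H_N=\bigcup_iP_{N,i},\qquad\mathbb R\setminus P_{j+1,i}=\bigcup_{l\in S_{j,i}}P_{j,l}\quad(j<N).\tag{1}$$
The sets $P_{1,i}$ are closed.

Let $\mathcal C=\{1+\sum_{i\ge1}\beta_i3^{-i}:\beta_i\in\{0,1\}\}$. This set is compact, and its digits $\beta_i(r)$ are unique and continuous. Define $E_i\subseteq\mathbb R^4$ to consist of the points $p=(\theta_1,\theta_2,r,y)$ for which $\theta_2$ is a positive integer $N$ and, using the sets chosen for that $N$, one of the following holds:

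- $y=0$ and $\theta_1\in P_{1,i}$;
- $y=j\in\{1,\dots,N-1\}$, $r\in\mathcal C$, and $\beta_l(r)=0$ for all $l\in S_{j,i}$.

Each $E_i$ is a locally finite union of closed sets, so it is closed. Therefore
$$b(p)=1+\sum_{i\ge1}3^{-i}\,\mathbb I[p\in E_i]$$
is upper semicontinuous, with values in $\mathcal C\subseteq[1,3/2]$.

*The system.* Apply lemma 2 with this $b$ and $a\equiv1$ to obtain a bounded smooth $v$. With $\nu=2\theta_2-1$, set
$$\dot c=\nu,\qquad\dot z=\nu\,v(\theta_1,\theta_2,r,y,c),\qquad\dot r=\dot y=0 .$$
Use the trigger $z-1$ and the jump
$$(c,z,r,y)\mapsto(c-2,\ 0,\ c,\ y+1).$$
Conditions (I1) and (I2) hold as in appendix C. Consecutive firings are at least $1/(\nu\sup v)$ apart, so the intervention is non-Zeno.

*The trajectory.* Start from $\xi=0$ with $\theta_2=N$. Let $r^{(j)}$ be the clock reading at the $j$th firing, with $r^{(0)}=0$. Each flow segment starts with $z=0$ and $c\le0$, and $v$ vanishes for $c\le0$. By lemma 2, flow preference fires when the clock reaches $b(p)\le3/2$. The jump then makes the clock negative again. Hence
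$$r^{(j+1)}=b(\theta_1,N,r^{(j)},j).$$
By induction on $j$, the definition of $E_i$ and equation (1) give
$$\beta_i(r^{(j)})=\mathbb I[\theta_1\in P_{j,i}],\qquad1\le j\le N .$$
In particular, $r^{(N)}=1$ exactly when $\theta_1\in H_N$.

The $j$th firing occurs at time $\big(2(j-1)+r^{(j)}\big)/(2N-1)$. So the first $N-1$ firings occur before time $1$, and firing $N+1$ occurs after it. Firing $N$ occurs by time $1$ exactly when $r^{(N)}=1$. The counter at time $1$ is therefore
$$y=N-1+\mathbb I[\theta_1\in H_N].$$
The preimage of the open set $(N-\tfrac12,\infty)$ is $H_N$, which is not $\Sigma^0_{N+1}$. Thus the solution map does not have class $N$. ∎
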